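\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\mx}{\mathrm{max}}
\newcommand{\oM}{\overline{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of a Corrected Approximate Nash Theorem\\
for Stochastic Graphon Games with Jumps}
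\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that an equilibrium of a stochastic graphon game with jumps
yields approximate Nash equilibria of large network games. The model is that of
Amini, Cao and Sulem: real states, Lipschitz dynamics, rewards that are locally
Lipschitz for the 2-Wasserstein distance, and a piecewise continuous or piecewise
Lipschitz graphon with degrees bounded below. Their theorem is false as printed. It
asserts the rate $n^{-1/2}$ for a game whose error we show to be at least
$n^{-1/4}/10$. We prove its convergence statements, and its rate statements with the
square root of the printed rate, under hypotheses that make explicit what the
original argument needs. These are bounded actions, moment bounds, regular and
suitably coupled initial conditions, and a modified monotonicity condition. The
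printed rate is recovered when the rewards are locally Lipschitz for the
1-Wasserstein distance. The proof rests on one coupling and one bias--variance
inequality.
\end{abstract}

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e
and Caines \cite{HMC}. One justification of the theory is that a limit equilibrium is
almost a Nash equilibrium when there are many players. The usual proof
\cite{HMC,CD} couples the players with independent copies of the limit process, as in
propagation of chaos \cite{Sz}. Controlled jumps are treated in \cite{BCD}.

On a dense network the players are not exchangeable, and the limit is described by a
graphon \cite{Lo,BCW}. Approximate equilibria for diffusions were constructed by
Caines and Huang \cite{CH}, by Lacker and Soret \cite{LS} when only the rewards carry
the interaction, and recently by Djete \cite{Dj} for bounded coefficients and
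uncontrolled nondegenerate volatility. For discrete time, see \cite{ACDLSS}. Amini,
Cao and Sulem \cite{ACS} allow interaction in the drift and the volatility, and
control in the drift, the volatility and the jumps. Their main result,
\cite[Theorem 6.4]{ACS}, has four assertions. The average and the maximal Nash errors
tend to zero for continuous data, and both are $O(\varepsilon_n)$ for Lipschitz data
with moments of order $2+\varkappa$, where
\begin{equation}\label{eq:eps}
\varepsilon_n:=n^{-1/2}+n^{-\varkappa/(2+\varkappa)},\qquad \varkappa>0,\quad \varkappa\ne2 .
\end{equation}
All four are uniform in the labels assigned to the players. We know of no other
proof in this setting. The one in \cite{ACS} passes through an auxiliary continuum
system on the step graphon, the stability of equilibria under a change of graphon, a
perturbed continuum system for each deviation, and an extension \cite{CDP} of the
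Fournier--Guillin theorem \cite{FG}.

In this paper we avoid all four of these tools. We compare player $k$ with a sample
from the equilibrium law \emph{averaged over the $k$-th cell of labels}. The weighted
empirical measure of these samples has an explicit mean, so a single bias--variance
inequality (Lemma~\ref{lem:sample}) accounts at once for the sampling error, the
random edges and the graphon error. Applied to the coefficients, to indicators of
half-lines and to the constant $1$, it controls the dynamics, the Wasserstein
distance and the degrees. We use no result of \cite{ACS}, and only textbook facts on
Lipschitz SDEs and couplings.

We cannot prove the printed statement, because it is false.
Theorem~\ref{thm:main} contains all four assertions, with the following changes.
\begin{itemize}
\item \emph{The rate} is $\sqrt{\varepsilon_n}$. The proof in \cite{ACS} bounds a
difference of rewards by squared distances, whereas its Lipschitz hypothesis gives
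first powers. Example~\ref{ex:rate} refutes the printed rate and shows that ours is
optimal when $\varkappa>2$. We recover the printed rate for rewards that are locally
Lipschitz for $\cW_1$.
\item \emph{Monotonicity} is assumed in the form that the proofs in \cite{ACS} need
(Assumption~\ref{ass:mono}), which is not the printed form; see
Example~\ref{ex:mono}. Without any monotonicity, the two convergence assertions hold
for all but a vanishing proportion of label assignments
(Proposition~\ref{prop:most}).
\item \emph{Five technical conditions} are made explicit. The action set is bounded.
A control is fed an initial variable with the law of its own label. The initial
states of the finite games have bounded second moments. The initial laws are
piecewise uniformly continuous in the assertion on the maximal error. The moment of
order $2+\varkappa$ is bounded at all times. Remarks~\ref{rem:moment}
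and~\ref{rem:conv} explain why each is there.
\end{itemize}

Several ingredients are borrowed. The synchronous coupling is the classical one.
Averaging over cells is stratified sampling, which serves to assign labels in
\cite{LS} and to sample graphs in \cite{ACS}. The transport inequality
\eqref{eq:W} is classical, see \cite{BL}. Taking the smaller of a first and a second
moment bound on each set is the device of \cite{FG}, used for non-identical laws in
\cite{BW,CDP}. Lemma~\ref{lem:label} condenses an argument of
\cite[Section 4]{ACS}.

Sections~\ref{sec:setup} and~\ref{sec:game} fix the notation and the limit game.
Section~\ref{sec:label} treats continuity in the label, and Section~\ref{sec:finite}
compares the finite game with its limit. Section~\ref{sec:nash} contains the main
theorem and the counterexamples, and Section~\ref{sec:end} concludes.

\section{Graphons and probabilistic set-up}\label{sec:setup}

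Let $I=[0,1]$. We fix a graphon, that is, a symmetric measurable $G:I^2\to[0,1]$. As
in \cite{ACS}, we require $d(u):=\|G(u,\cdot)\|_1\ge d_0>0$ for all $u$. Put
$Q_i=(\frac{i-1}n,\frac in]$. A step graphon $G_n$ is a graphon that is constant on
each $Q_i\times Q_j$. The norm of $G-G_n$ as an operator on $L^\infty(I)$ is
\[
\|G-G_n\|_{\infty\to\infty}=\operatorname*{ess\,sup}_{u\in I}\|G(u,\cdot)-G_n(u,\cdot)\|_1 .
\]

We write $\langle m,h\rangle=\int h\,dm$. The space $\cP_2(\RR)$ consists of the
probability measures with $\|m\|_2^2:=\int x^2m(dx)<\infty$, and $\cW_p$ is the
$p$-Wasserstein distance. Mixing couplings shows that $\cW_2^2$ is convex in each
argument. Let $B_r=(r,\infty)$ for $r\ge0$ and $B_r=(-\infty,r]$ for $r<0$. Then
\begin{equation}\label{eq:W}
\begin{aligned}
\cW_1(m,m')&\le\int_\RR|m(B_r)-m'(B_r)|\,dr,\\
\cW_2^2(m,m')&\le4\int_\RR|r|\,|m(B_r)-m'(B_r)|\,dr\le2\int_\RR x^2\,|m-m'|(dx).
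\end{aligned}
\end{equation}
Indeed, under the quantile coupling, $r$ separates the two variables with probability
$|m(B_r)-m'(B_r)|$. It remains to note that $(y-x)^2\le4\int_x^y|r|\,dr$ for $x\le y$
and that $\int|r|\mathbf 1_{B_r}(x)\,dr=x^2/2$.

The horizon is $T$, and $\lambda:=dt+\delta_T$ is a measure on $[0,T]$. A
\emph{noise} $(W,N)$ consists of a Brownian motion and an independent Poisson random
measure with intensity $dt\,\nu(de)$. Its compensated measure is $\widetilde N$. The
measure $\nu$ is common to all players, as in \cite[Assumption 6.1]{ACS}. If
$dV=p\,dt+q\,dW+\int z(e)\widetilde N(dt,de)$, then Doob's inequality and the It\^o
isometry give
\begin{equation}\label{eq:doob}
\EE\sup_{s\le t}|V_s|^2\le C\,\EE|V_0|^2
+C\int_0^t\EE\bigl[p_s^2+q_s^2+\|z_s\|^2_{L^2(\nu)}\bigr]ds .
\end{equation}
Constants $C$ may change from line to line. They never depend on $n$, the time, the
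player, the labels or the deviation under consideration.

\section{Graphon mean field games with jumps}\label{sec:game}

The following assumption is in force throughout.

\begin{assumption}\label{ass:coef}
The action set $A$ is a bounded Borel subset of a separable Banach space, and
$a_0\in A$. The functions $b,\sigma,\ell,f,g$ are measurable and satisfy:
\begin{itemize}
\item[(i)] $b(t,x,y,a)$, $\sigma(t,x,y,a)$ and $\ell(t,x,\cdot,a)\in L^2(\nu)$ are
Lipschitz in $(x,y,a)$, uniformly in $t$, and
$\chi(t):=1+|b(t,0,0,a_0)|+|\sigma(t,0,0,a_0)|+\|\ell(t,0,\cdot,a_0)\|_{L^2(\nu)}$
is square integrable;
\item[(ii)] $f(\cdot,0,\delta_0,a_0)$ is integrable, and for $m,m'\in\cP_2(\RR)$,
\begin{multline}\label{eq:lip}
|f(t,x,m,a)-f(t,x',m',a')|+|g(x,m)-g(x',m')|\\
\le C\bigl(1+|x|+|x'|+\|m\|_2+\|m'\|_2\bigr)\bigl(|x-x'|+|a-a'|+\cW_2(m,m')\bigr).
\end{multline}
\end{itemize}
\end{assumption}

Let $(\mu_u)_{u\in I}$ be a measurable family of laws of real c\`adl\`ag processes,
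whose time marginals satisfy $\sup_{u,t}\|\mu_{u,t}\|_2<\infty$. Set
\[
\Lambda_{u,t}=\int_IG(u,v)\mu_{v,t}\,dv,\qquad
\bar\Lambda_{u,t}=\frac{\Lambda_{u,t}}{d(u)},\qquad
\bar\mu_t=\int_I\mu_{v,t}\,dv .
\]
A player with label $u$ has a noise $(W,N)$ and an independent initial state
$Y(0)=\xi$ of law $\mu_{u,0}$. A control is a predictable $A$-valued functional
$\beta(t)=a(t,W,N,\xi)$. The state and the payoff are given by
\begin{gather}
\begin{aligned}
dY(t)={}&\langle\Lambda_{u,t},b(t,Y(t),\cdot,\beta(t))\rangle\,dt
+\langle\Lambda_{u,t},\sigma(t,Y(t),\cdot,\beta(t))\rangle\,dW(t)\\
&+\int\ell(t,Y(t-),e,\beta(t))\,\widetilde N(dt,de),
\end{aligned}\label{eq:limit}\\
J^u(\beta)=\EE\Bigl[\int_0^Tf(t,Y(t),\bar\Lambda_{u,t},\beta(t))\,dt
+g(Y(T),\bar\Lambda_{u,T})\Bigr].\notag
\end{gather}

\begin{definition}[Equilibrium]
The family $(\mu_u)$, together with control functionals $(a_u)$, is an equilibrium if
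the state controlled by $a_u$ has law $\mu_u$ for every $u$, and $a_u$ maximizes $J^u$
for every $u$ in a set $I^\star\subset I$ of full measure.
\end{definition}

We fix an equilibrium from now on. It need not be unique.

\begin{remark}\label{rem:random}
The supremum of $J^u$ does not increase if controls may also depend on a real
variable $\xi'$ such that $(\xi,\xi')$ is independent of the noise. Indeed, without
changing the joint law, $\xi'$ can be written as a function of $\xi$ and of an
independent uniform variable. Given that variable, the control has the original form.
\end{remark}

\section{Continuity in the label}\label{sec:label}

This section serves only to bound the quantity $\omega$ in \eqref{eq:rho} below. For
$u,v\in I^\star$, realize the equilibrium state--control pairs $(X_u,\alpha_u)$ and
$(X_v,\alpha_v)$ with the same noise and with $\cW_2$-optimally coupled initial
states.

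\begin{assumption}[Monotonicity]\label{ass:mono}
The function $f$ is differentiable in $a$, and $\partial_af$ is Lipschitz in $(x,m)$,
uniformly in $(t,a)$. For some $c>0$,
\[
\bigl(\partial_af(t,x,m,a')-\partial_af(t,x,m,a)\bigr)\cdot(a-a')\ge c|a-a'|^2 .
\]
Moreover, with $F_u(s,a):=\partial_af(s,X_u(s),\bar\Lambda_{u,s},a)$, for all
$u,v\in I^\star$ and $t\le T$,
\begin{equation}\label{eq:mono}
\EE\int_0^t\bigl(F_u(s,\alpha_v(s))-F_v(s,\alpha_u(s))\bigr)\cdot(\alpha_u(s)-\alpha_v(s))\,ds\le0 .
\end{equation}
\end{assumption}

The conditions on $f$ follow from \cite[Assumption 3.3]{ACS}. Condition
\eqref{eq:mono} replaces \cite[Assumption 4.2]{ACS}. That assumption is printed for
the best responses to two flows, with $t=T$, and with each derivative evaluated at its
own control. However, the proof of \cite[Proposition 4.3]{ACS} invokes it with the
controls exchanged, \cite[Corollary 4.4]{ACS} applies it to two labels, and the
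Gronwall step in \cite[Lemma 4.10]{ACS} needs the resulting bound on every $[0,t]$.
This leads to \eqref{eq:mono}.

\begin{lemma}\label{lem:label}
Under Assumption~\ref{ass:mono}, for all $u,v\in I^\star$,
\[
\sup_{t\le T}\cW_2^2(\mu_{u,t},\mu_{v,t})\le C\,D(u,v),\qquad
D(u,v):=\cW_2^2(\mu_{u,0},\mu_{v,0})+\|G(u,\cdot)-G(v,\cdot)\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\gamma=\|G(u,\cdot)-G(v,\cdot)\|_1\le1$. Since
$\|G(u,\cdot)/d(u)-G(v,\cdot)/d(v)\|_1\le2\gamma/d_0$, the last bound in \eqref{eq:W}
gives $\cW_2^2(\bar\Lambda_{u,s},\bar\Lambda_{v,s})\le C\gamma$. Omitting $s$, we have
\[
c|\alpha_u-\alpha_v|^2\le\bigl(F_u(\alpha_v)-F_v(\alpha_u)\bigr)\cdot(\alpha_u-\alpha_v)
+\bigl(F_v(\alpha_u)-F_u(\alpha_u)\bigr)\cdot(\alpha_u-\alpha_v).
\]
The last term is at most $\frac c2|\alpha_u-\alpha_v|^2+C(|X_u-X_v|^2+\gamma)$. Hence,
by \eqref{eq:mono},
\[
\EE\int_0^t|\alpha_u-\alpha_v|^2ds\le C\gamma+C\,\EE\int_0^t|X_u-X_v|^2ds .
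\]
The coefficients of the two state equations differ by at most
$C(|X_u-X_v|+|\alpha_u-\alpha_v|+\gamma(\chi+|X_v|))$. Now \eqref{eq:doob} and
Gronwall's lemma give $\EE\sup_t|X_u(t)-X_v(t)|^2\le CD(u,v)$.
\end{proof}

\section{Large finite network games}\label{sec:finite}

\subsection{Finite games with jumps}

The $n$ players have independent noises $(W_i,N_i)$. Their initial states
$X_i(0)=\xi_i^{(n)}$ and a symmetric matrix $\zeta$ are given at time $0$. Under
controls $\beta_1,\dots,\beta_n$, the states solve
\begin{equation}\label{eq:finite}
\begin{aligned}
dX_i(t)={}&\langle M_i(t),b(t,X_i(t),\cdot,\beta_i(t))\rangle\,dt
+\langle M_i(t),\sigma(t,X_i(t),\cdot,\beta_i(t))\rangle\,dW_i(t)\\
&+\int\ell(t,X_i(t-),e,\beta_i(t))\,\widetilde N_i(dt,de),
\qquad M_i(t):=\frac1n\sum_{k=1}^n\zeta_{ik}\delta_{X_k(t)} .
\end{aligned}
\end{equation}
Let $\hat d_i=\frac1n\sum_k\zeta_{ik}$ and $\oM_i=M_i/\hat d_i$, with $\oM_i=\delta_0$
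if $\hat d_i=0$. The payoff of player $i$ is
\[
J_i=\EE\Bigl[\int_0^Tf(t,X_i(t),\oM_i(t),\beta_i(t))\,dt+g(X_i(T),\oM_i(T))\Bigr].
\]

As in \cite{ACS}, controls are distributed: player $i$ observes $(W_i,N_i)$ and a
time-$0$ variable $\xi_{i/n}$ of law $\mu_{i/n,0}$. Given labels
$\bm u=(u_1,\dots,u_n)$, let $\eta_i$ be a time-$0$ variable of law $\mu_{u_i,0}$ that
is optimally coupled with $\xi_{i/n}$. It equals $\xi_{i/n}$ if the two laws agree,
it is a function of $\xi_{i/n}$ if $\mu_{i/n,0}$ has no atoms, and otherwise it may
require private randomization. The data $\cD_i=(W_i,N_i,\xi_{i/n},\eta_i)$,
$i\le n$, are independent. Let $\cA_i$ be the set of predictable $A$-valued
functionals of $\cD_i$. The strategies induced by the equilibrium and their Nash errors
are
\[
\alpha_i^\star(t)=a_{u_i}(t,W_i,N_i,\eta_i),\qquad
\epsilon_i(\bm u)=\sup_{\beta\in\cA_i}J_i(\beta)-J_i(\alpha_i^\star).
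\]
Here $J_i(\beta)$ is the payoff when $i$ plays $\beta$ and each $j\ne i$ plays
$\alpha_j^\star$. From now on we also assume the following.

\begin{assumption}\label{ass:net}
For a step graphon $G_n$, either $\zeta_{ij}=G_n(\frac in,\frac jn)$, or the
$\zeta_{ij}$, $i\le j$, are independent Bernoulli variables with these means,
independent of all the other data. Moreover, $\sup_{n,i}\EE|\xi_i^{(n)}|^2<\infty$.
\end{assumption}

\subsection{Propagation of chaos under one deviation}

Write $u(v)=u_k$ for $v\in Q_k$. All errors will be expressed through
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_i=\frac1n+\|G_n(\tfrac in,\cdot)-G(u_i,\cdot)\|_1+\EE|\xi_i^{(n)}-\eta_i|^2,
\qquad\bar\rho=\frac1n\sum_i\rho_i,\\
\omega_t=\int_I\cW_2^2(\mu_{u(v),t},\mu_{v,t})\,dv,\qquad
\omega=\int\omega_t\,\lambda(dt),\qquad s_i=\rho_i+\bar\rho+\omega .
\end{gathered}
\end{equation}

\begin{lemma}[Bias and variance]\label{lem:sample}
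Fix $j$ and $t$. Let $Z_1,\dots,Z_n,\zeta$ be independent, with $Z_k$ of law
$n\int_{Q_k}\mu_{v,t}\,dv$, and let $\Theta_j=\frac1n\sum_k\zeta_{jk}\delta_{Z_k}$.
Then, for every $h\in L^2(\bar\mu_t)$,
\[
\EE\langle\Theta_j-\Lambda_{u_j,t},h\rangle^2\le\rho_j\langle\bar\mu_t,h^2\rangle .
\]
\end{lemma}

\begin{proof}
The variables $\zeta_{jk}h(Z_k)$, $k\le n$, are independent, so the variance is at
most $n^{-2}\sum_k\EE h(Z_k)^2=n^{-1}\langle\bar\mu_t,h^2\rangle$. The mean equals
$\int_I(G_n(\frac jn,v)-G(u_j,v))\langle\mu_{v,t},h\rangle\,dv$. Graphons take values
in $[0,1]$, so by Cauchy--Schwarz its square is at most
$\|G_n(\frac jn,\cdot)-G(u_j,\cdot)\|_1\langle\bar\mu_t,h^2\rangle$.
\end{proof}

\paragraph{The coupling.}
Fix a player $i$ and a control $\beta_i=\beta\in\cA_i$, and let
$\beta_j=\alpha_j^\star$ for $j\ne i$. Let $X$ solve \eqref{eq:finite}. Let $Y_j$
solve \eqref{eq:limit} with label $u_j$, noise $(W_j,N_j)$, initial state $\eta_j$ and
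the same control $\beta_j$. Then $Y_j$ is a function of $\cD_j$, and it has law
$\mu_{u_j}$ if $j\ne i$. Since $A$ is bounded, \eqref{eq:doob} and Gronwall's lemma,
applied for fixed $\zeta$ to the maximum over $j$ of the second moments, give
\begin{equation}\label{eq:mom}
\EE\Bigl[\sup_t\bigl(|X_j(t)|^2+|Y_j(t)|^2\bigr)\Bigm|\zeta\Bigr]\le C,
\qquad\text{and hence}\qquad
\EE\bigl[\|\oM_j(t)\|_2^2\bigm|\zeta\bigr]\le C .
\end{equation}
Put $e_j(t)=\EE\sup_{s\le t}|X_j(s)-Y_j(s)|^2$ and $\bar e=\frac1n\sum_je_j$.

For each fixed $(j,t)$ we realize the variables of Lemma~\ref{lem:sample} as follows,
using a fresh uniform variable for each $k$. If $k\notin\{i,j\}$, then $Z_k$ is a
function of $Y_k(t)$ and the fresh variable, optimally coupled with $Y_k(t)$. If
$k\in\{i,j\}$, it is a function of the fresh variable alone. Thus $(Z,\zeta)$ is
independent of $\cD_j$. By the convexity of $\cW_2^2$, and by \eqref{eq:mom} for
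$k\in\{i,j\}$,
\begin{equation}\label{eq:XZ}
\frac1n\sum_k\EE|X_k(t)-Z_k|^2\le2\bar e(t)+2\omega_t+\frac Cn .
\end{equation}

\begin{proposition}[States]\label{prop:states}
We have $\bar e(T)\le C(\bar\rho+\omega)$, and $e_j(T)\le Cs_j$ for every $j$.
\end{proposition}

\begin{proof}
Let $\varphi$ be $b$ or $\sigma$, and let $h=\varphi(t,Y_j(t),\cdot,\beta_j(t))$. The
corresponding coefficients of $X_j$ and $Y_j$ at time $t$ differ by at most
\[
C|X_j(t)-Y_j(t)|+\frac Cn\sum_k|X_k(t)-Z_k|+|\langle\Theta_j-\Lambda_{u_j,t},h\rangle| .
\]
Given $\cD_j$, the function $h$ is deterministic. By Lemma~\ref{lem:sample}, the last
term therefore has second moment at most
$\rho_j\EE\langle\bar\mu_t,h^2\rangle\le C\rho_j\chi(t)^2$. The jump coefficients
differ by at most $C|X_j(t-)-Y_j(t-)|$ in $L^2(\nu)$. By \eqref{eq:doob} and
\eqref{eq:XZ},
\[
e_j(t)\le C(\rho_j+\omega)+C\int_0^t\bigl(e_j(s)+\bar e(s)\bigr)ds .
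\]
Apply Gronwall's lemma first to the average over $j$, and then to $e_j$.
\end{proof}

To treat the neighborhood measures, let $H_t(r)=\bar\mu_t(B_r)$ and
\[
\Psi(s)=s+\sqrt s+\int\!\!\int_\RR|r|\min\bigl\{H_t(r),\sqrt{sH_t(r)}\bigr\}\,dr\,\lambda(dt).
\]
This function is concave and increasing. Since
$\int|r|H_t(r)\,dr=\frac12\|\bar\mu_t\|_2^2$, dominated convergence gives
$\Psi(0+)=0$. For rates we use the condition
\begin{equation}\label{eq:kappa}
\sup_{u,t}\int|x|^{q}\mu_{u,t}(dx)<\infty,\qquad q=2+\varkappa,\quad\varkappa>0,\quad\varkappa\ne2 .
\end{equation}
It implies $H_t(r)\le C\min\{1,|r|^{-q}\}$, and therefore
\begin{equation}\label{eq:psi}
\Psi(s)\le C\bigl(s^{1/2}+s^{\varkappa/(2+\varkappa)}\bigr),\qquad s\le1 .
\end{equation}
To see this when $q>4$, use the second term of the minimum for all $r$. When $q<4$,
use it for $|r|\le s^{-1/q}$ and use the first term elsewhere.

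\begin{remark}\label{rem:moment}
The proof of \cite[Lemma 6.3]{ACS} deduces \eqref{eq:kappa} from the same bound at
time $0$. That deduction also requires moments of order $q$ for the jumps, as the
case $\ell=e$ shows. We therefore state \eqref{eq:kappa} as the hypothesis.
\end{remark}

\begin{proposition}[Neighborhood measures]\label{prop:measures}
Let $w_p(t)=\cW_p(\oM_i(t),\bar\Lambda_{u_i,t})$. Then
$\int\EE w_2^2\,d\lambda\le C\Psi(s_i)$. Under \eqref{eq:kappa}, we also have
$\int\EE w_1^2\,d\lambda\le Cs_i$.
\end{proposition}

\begin{proof}
Fix $t$, take $j=i$ in the coupling, and set
\[
h_r=\mathbf 1_{B_r}-\bar\Lambda_{u_i,t}(B_r),\qquad \Delta_r=|\langle\Theta_i,h_r\rangle| .
\]
We have $\langle\Lambda_{u_i,t},h_r\rangle=0$ and $|h_r|\le1$. Moreover
$\langle\bar\mu_t,|h_r|\rangle\le CH_t(r)$, because
$\bar\Lambda_{u_i,t}\le\bar\mu_t/d_0$. The inequality $\EE\Theta_i\le\bar\mu_t$, and
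Lemma~\ref{lem:sample} applied to $h_r$ and to $1$, give
\begin{equation}\label{eq:three}
\EE\Delta_r\le CH_t(r),\qquad\EE\Delta_r^2\le C\rho_iH_t(r),\qquad
\EE|\hat d_i-d(u_i)|^2\le\rho_i .
\end{equation}
Now $d_0\le\hat d_i+|\hat d_i-d(u_i)|$. When $\hat d_i>0$, bound $\hat d_iw_p^p$ by the
triangle inequality through $\Theta_i/\hat d_i$ and by \eqref{eq:W}. In all cases we
obtain
\begin{align*}
d_0w_2^2&\le\frac2n\sum_k|X_k(t)-Z_k|^2+8\int|r|\Delta_r\,dr+|\hat d_i-d(u_i)|\,w_2^2,\\
d_0w_1&\le\frac1n\sum_k|X_k(t)-Z_k|+\int\Delta_r\,dr+|\hat d_i-d(u_i)|\,w_1 .
\end{align*}
By \eqref{eq:mom}, $\EE[w_p^2\mid\zeta]\le C$. So the first line, \eqref{eq:XZ} and
\eqref{eq:three} yield
\[
\EE w_2^2\le C\Bigl(\bar e(T)+\omega_t+\sqrt{\rho_i}
+\int|r|\min\bigl\{H_t(r),\sqrt{\rho_iH_t(r)}\bigr\}dr\Bigr).
\]
Under \eqref{eq:kappa} we have $\int\sqrt{H_t(r)}\,dr\le C$, so the second line and
Minkowski's inequality yield $\EE w_1^2\le C(\bar e(T)+\omega_t+\rho_i)$. Integrate
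against $\lambda$ and use Proposition~\ref{prop:states}.
\end{proof}

\section{Approximate Nash equilibria of finite games}\label{sec:nash}

We first bound the error of each player. This requires neither continuity of the data
nor Assumption~\ref{ass:mono}.

\begin{proposition}\label{prop:nash}
Under Assumptions~\ref{ass:coef} and~\ref{ass:net}, for all $n$, $i$ and
$\bm u\in(I^\star)^n$,
\[
\epsilon_i(\bm u)\le C\sqrt{\Psi(s_i)} .
\]
If \eqref{eq:kappa} holds and \eqref{eq:lip} holds with $\cW_1$ in place of $\cW_2$,
then $\epsilon_i(\bm u)\le C\sqrt{s_i}$.
\end{proposition}

\begin{proof}
Let $p=2$ in the first case and $p=1$ in the second. By \eqref{eq:lip},
\eqref{eq:mom} and Cauchy--Schwarz, every $\beta\in\cA_i$ satisfies
\[
|J_i(\beta)-J^{u_i}(\beta)|^2\le C\Bigl(e_i(T)+\int\EE w_p^2\,d\lambda\Bigr).
\]
By Remark~\ref{rem:random}, $J^{u_i}(\beta)\le J^{u_i}(\alpha_i^\star)$. Hence
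$\epsilon_i(\bm u)\le2\sup_\beta|J_i(\beta)-J^{u_i}(\beta)|$, and
Propositions~\ref{prop:states} and~\ref{prop:measures} finish the proof.
\end{proof}

\paragraph{Continuous and Lipschitz graphons.}
Fix a partition of $I$ into finitely many intervals of positive length, called
blocks. If $B$ is the block containing $\frac in$, let $\cI_i=Q_i\cap B$ when
$\frac{i+1}n\in B$, and $\cI_i=(Q_i\cup Q_{i+1})\cap B$ otherwise. For large $n$ these
are, up to endpoints, the label sets of \cite{ACS}. We consider only those $n$ for
which each such $Q_i\cap B$ has positive length, since otherwise one of the label
sets of \cite{ACS} is empty. Let $\cU_n=\prod_i(\cI_i\cap I^\star)$ and
\begin{align*}
\cE_n^{\av}&=\sup_{\bm u\in\cU_n}\frac1n\sum_i\epsilon_i(\bm u),&
r_n^{\av}&=\|G-G_n\|_1+\frac1n\sum_i\EE|\xi_i^{(n)}-\xi_{i/n}|^2,\\
\cE_n^{\mx}&=\sup_{\bm u\in\cU_n}\max_i\epsilon_i(\bm u),&
r_n^{\mx}&=\|G-G_n\|_{\infty\to\infty}+\max_i\EE|\xi_i^{(n)}-\xi_{i/n}|^2 .
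\end{align*}
These suprema dominate the essential suprema over $\prod_i\cI_i$ used in \cite{ACS}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:coef}, \ref{ass:mono} and~\ref{ass:net} hold.
\begin{itemize}
\item[(i)] (Continuous graphon.) Suppose that $G$ is continuous on each product of
blocks and that $u\mapsto\mu_{u,0}$ is $\cW_2$-continuous at almost every point. If
$r_n^{\av}\to0$, then $\cE_n^{\av}\to0$. If $r_n^{\mx}\to0$ and $u\mapsto\mu_{u,0}$ is
uniformly continuous on each block, then $\cE_n^{\mx}\to0$.
\item[(ii)] (Lipschitz graphon.) Suppose that $G$ is Lipschitz on each product of
blocks, that $u\mapsto\mu_{u,0}$ is $\cW_2$-Lipschitz on each block, and that
\eqref{eq:kappa} holds. If $r_n^{\av}=O(1/n)$, then
$\cE_n^{\av}=O(\sqrt{\varepsilon_n})$. If $r_n^{\mx}=O(1/n)$, then
$\cE_n^{\mx}=O(\sqrt{\varepsilon_n})$.
\item[(iii)] If, in (ii), condition \eqref{eq:lip} holds with $\cW_1$ in place of
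$\cW_2$, then both bounds improve to $O(n^{-1/2})$, and in particular to
$O(\varepsilon_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat an arbitrary sequence of label vectors $\bm u\in\cU_n$. Note
that $|u(v)-v|\le2/n$, and let
\[
D_n=\int_I\bigl[D(u(v),v)+D(u(v),\lceil nv\rceil/n)\bigr]dv .
\]
The integrand is bounded. In case (i) it tends to $0$ almost everywhere, so
$D_n\to0$. In case (ii) it is at most $C/n$, except within $2/n$ of the endpoints of
the blocks, so $D_n\le C/n$. Lemma~\ref{lem:label} and the triangle inequality give
\begin{equation}\label{eq:last}
\omega\le CD_n,\qquad\bar\rho\le\frac1n+2r_n^{\av}+2D_n .
\end{equation}
The average of the $s_i$ is $2\bar\rho+\omega$. All assertions on $\cE_n^{\av}$ now
follow from Proposition~\ref{prop:nash} and Jensen's inequality, together with
$\Psi(0+)=0$ or \eqref{eq:psi}.

For the maximum, let $\varrho=\|G-G_n\|_{\infty\to\infty}$. The map
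$v\mapsto G(v,\cdot)\in L^1$ is continuous on each block $B$. Hence
$\|G(v,\cdot)-G_n(\frac kn,\cdot)\|_1\le\varrho$ for \emph{every} $v\in Q_k\cap B$,
provided that this interval has positive length. It follows that
$\|G(u_i,\cdot)-G_n(\frac in,\cdot)\|_1\le\varrho$ if $u_i\in Q_i$. If
$u_i\in Q_{i+1}$, we get the bound $3\varrho$, because by continuity
$G(\frac in,\cdot)$ is within $\varrho$ of both $G_n(\frac in,\cdot)$ and
$G_n(\frac{i+1}n,\cdot)$. Therefore
\[
\rho_i\le\frac1n+3r_n^{\mx}+2\cW_2^2(\mu_{u_i,0},\mu_{i/n,0}).
\]
The points $u_i$ and $\frac in$ lie in the same block, at distance at most $1/n$.
Together with $\omega\le CD_n$, this shows that $\max_is_i$ is $o(1)$ in case (i) and
$O(1/n)$ in cases (ii) and (iii). Apply Proposition~\ref{prop:nash} again.
\end{proof}

Without monotonicity, convergence still holds for most label vectors. The same
distinction between typical and arbitrary labels appears in
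\cite[Theorems 3.6 and 3.9]{LS}.

\begin{proposition}\label{prop:most}
Let only Assumptions~\ref{ass:coef} and~\ref{ass:net} hold. There are sets
$\cU_n'\subset\cU_n$, whose relative Lebesgue measure tends to $1$, such that
Theorem~\ref{thm:main}(i) holds with $\cU_n'$ in place of $\cU_n$.
\end{proposition}

\begin{proof}
Assumption~\ref{ass:mono} was used only to obtain $\omega\to0$. Let $\Phi_v(t,\cdot)$
be the quantile function of $\mu_{v,t}$. Then $v\mapsto\Phi_v$ is a bounded measurable
map into $L^2(\lambda\otimes dz)$, and $\omega=\int_I\|\Phi_{u(v)}-\Phi_v\|^2dv$. Let
$\Pi_n$ denote averaging over the cells $Q_k$. We have $\cI_i=Q_i$ for all but a
bounded number of $i$. So the mean of $\omega$ over $\cU_n$ is at most
\[
\tau_n:=2\int_I\|\Phi_v-(\Pi_n\Phi)_v\|^2dv+\frac Cn .
\]
This tends to $0$, since $\Pi_n$ is a contraction and continuous maps are dense in
$L^2$. By Markov's inequality, $\cU_n'=\{\omega\le\sqrt{\tau_n}\}$ has the required
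properties.
\end{proof}

\paragraph{Counterexamples to the printed statement.}
Take $T=1$, a single block, $G=G_n\equiv1$, $\xi_i^{(n)}=\xi_{i/n}$, an interval $A$,
and
\begin{equation}\label{eq:family}
b=a,\qquad\sigma=\ell=0,\qquad f=-\tfrac12a^2-2ax,\qquad g=x^2+g_0(x,m).
\end{equation}
Since $\int_0^12\beta X\,dt=X(1)^2-X(0)^2$, the payoff is, up to a constant,
$\EE[g_0(X(1),m)-\frac12\int_0^1\beta^2dt]$, where $m$ is the terminal mean field. By
Jensen's inequality, a best response to a given flow is constant in time, with a value
$y$ that maximizes $g_0(\xi+y,m)-y^2/2$.

Suppose that the best responses to two flows differ by $z$. The states then differ by
$tz$, and $\partial_af=-a-2x$. The quantity required to be nonpositive in
\cite[Assumption 4.2]{ACS} is thus $\EE\int_0^1(-z-2tz)z\,dt=-2\EE z^2$. With the
controls exchanged it is $\EE\int_0^1(z-2tz)z\,dt=0$. So that assumption holds in both
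versions. The regularity and concavity hypotheses of \cite{ACS} are immediate in the
next two examples. Uniqueness of the equilibrium is meant up to null sets of labels.

\begin{example}[The rate]\label{ex:rate}
Let $A=[-1,1]$. Give every label the initial law of $S(1+R)$, where $S$ is a fair
sign and $R$ is independent and uniform on $[-\frac14,\frac14]$. With
$\pi=\frac12(\delta_{-1}+\delta_1)$, let
\[
\phi(m)=\tfrac12\min\{1,\cW_2(m,\pi)\},\qquad g_0(x,m)=-\bigl||x|-1-\phi(m)\bigr| .
\]
As $g_0$ is even in $x$, an optimal terminal state has the sign $S$. Its modulus $z$
maximizes the strictly concave function $-|z-1-\phi|-\frac12(z-1-R)^2$, so $z=1+\phi$
because $|\phi-R|<1$. The unique best response is therefore $S(\phi-R)$, and the
terminal law is at distance $\phi$ from $\pi$. In equilibrium $\phi=\phi/2$. Hence
the equilibrium is unique, with $\phi=0$ and control $-SR$. All labels use the same
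control, so Assumption~\ref{ass:mono} holds as well.

In the finite game the terminal states are independent fair signs, with average
$\bar S$. The value of $\phi$ is $\phi_n=\frac12\min\{1,(2|\bar S|)^{1/2}\}$. Let
player $i$ switch to $S_i(y-R_i)$, where $y=\frac12n^{-1/4}$. This adds $y^2/2$ to the
expected control cost and changes $\phi_n$ by at most $y/(2\sqrt n)$. The gain is thus
at least
\[
\EE\bigl[\phi_n-|y-\phi_n|\bigr]-o(y)\ge y\bigl(1-2\PP(\phi_n<y)-o(1)\bigr).
\]
By the central limit theorem, $\PP(\phi_n<y)=\PP(\sqrt n|\bar S|<\frac12)$ has a limit
smaller than $(2\pi)^{-1/2}<\frac25$, where $\pi$ now denotes the number. For large
$n$, all $i$ and all $\bm u$, we conclude that
\[
\epsilon_i(\bm u)\ge\tfrac1{10}\,n^{-1/4}.
\]
Here $r_n^{\av}=r_n^{\mx}=0$ and all states are bounded, so
\cite[Theorem 6.4(ii)]{ACS} asserts $O(n^{-1/2})$. Both of its rate assertions
therefore fail, and Theorem~\ref{thm:main}(ii) is optimal for $\varkappa>2$.
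\end{example}

\begin{example}[Monotonicity]\label{ex:mono}
Let $A=[0,1]$, and let $K\subset I$ be compact and nowhere dense, of measure
$\frac12$. Take
\[
\xi_u=\tfrac18\operatorname{dist}(u,K),\qquad g_0=x^2-\tfrac x2-x\psi(m),\qquad
\psi(m)=\int z\,m(dz)-\int_I\xi_v\,dv-\tfrac12 .
\]
Up to a constant, the control $y$ earns $\frac12y(y-1)+y(2\xi_u-\psi)$. The best
response is thus $1$ if $2\xi_u>\psi$ and $0$ if $2\xi_u<\psi$. In equilibrium
$\psi=\int_I\EE y_v\,dv-\frac12$. If $\psi<0$, everyone plays $1$, and so
$\psi=\frac12$. If $\psi>0$, the labels in $K$ play $0$, and so $\psi\le0$. Both cases
are contradictory. Hence $\psi=0$, and the unique equilibrium is
$y_u=\mathbf 1_{\{u\notin K\}}$.

The label vectors with no entry in $K$ form a set of positive measure. For these,
everyone plays $1$ and $\psi\to\frac12$. Each player then gains at least
$\frac14-o(1)$ by switching to $0$, so the essential supremum of the average error
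does not tend to $0$.

The printed monotonicity inequality holds here for every selection of best responses.
So does \eqref{eq:mono} at $t=T$, where its left side is $-2\xi_u$ for $u\notin K$ and
$v\in K$. Note that the labels in $K$ have two best responses. If uniqueness of best
responses is read into \cite[Assumption 4.2]{ACS}, then this example is excluded,
although Example~\ref{ex:rate} is not. We do not decide whether that reading could
replace \eqref{eq:mono} in Theorem~\ref{thm:main}(i).
\end{example}

\begin{remark}\label{rem:conv}
None of the following four conditions can simply be dropped. Items (a)--(c) use the
model \eqref{eq:family}.
\begin{itemize}
\item[(a)] \emph{Bounded actions.} Compactness of $A$ is used in the proof of
\cite[Theorem 4.5]{ACS}. Take $A=\RR$, $\xi_u=0$ and $g_0=\frac12x^2-|x|+\|m\|_2^2$.
The equilibrium control is $0$. In the finite game the control $y$ gains $y^2/n-|y|$,
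so $\epsilon_i=\infty$.
\item[(b)] \emph{The variable $\eta_i$.} The definition in \cite{ACS} feeds
$\xi_{i/n}$ to $a_{u_i}$, although $a_{u_i}$ is determined only
$\mu_{u_i,0}$-almost everywhere. Take $A=[0,1]$, $g_0=0$ and $\xi_u=u$. The functional
$a_u=\mathbf 1_{\{\xi\ne u\}}$ represents the equilibrium control $0$. Fed with
$\xi_{i/n}\ne u_i$, it loses $\frac12$.
\item[(c)] \emph{Uniform continuity for the maximum.} Take $A=[-1,1]$, $g_0=-x^2/2$
and $\xi_u=\pm1$, with one change of sign at an irrational point inside the block.
The player whose cell contains this point may receive the control of the wrong sign,
and then loses $1$.
\item[(d)] \emph{Bounded second moments of $\xi_i^{(n)}$.} This is automatic in every
assertion of Theorem~\ref{thm:main} except the first. For that one, take $T=1$,
$G\equiv1$, $A=[-1,1]$, $\nu$ a probability measure, $b=\sigma=0$, $\ell=a$,
$f=-a^2/2$, $g=|x|\int z\,m(dz)$ and $\xi_u=0$. The limit states are centered, so the
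equilibrium control is $0$. Link players $2,\dots,\lceil n^{7/8}\rceil$ to player $1$
only, and link all pairs among the remaining players. Let $\xi_1^{(n)}=n^{1/4}$, and
let the others start at $0$. Then $r_n^{\av}\to0$. Yet each player linked only to
player $1$ gains at least $cn^{1/4}-\frac12$, for some $c>0$, by playing $1$. Hence
$\cE_n^{\av}\to\infty$.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:end}

Under Assumptions~\ref{ass:coef} and~\ref{ass:net}, one coupling and one second
moment inequality bound the Nash error of each player by an explicit function of
$s_i$. Regularity of the data and monotonicity are needed only to show that $s_i$ is
small. For rewards that are locally Lipschitz for $\cW_2$, the resulting rate is the
square root of the one stated in \cite{ACS}, and it cannot be improved when
$\varkappa>2$. We have not examined its optimality for $\varkappa<2$, nor states of
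dimension greater than one, where \eqref{eq:W} would have to be replaced.

\end{document}
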